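# One Average Suffices: A Short Proof of Per-Instance Composition for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-instance privacy guarantees for differentially private stochastic gradient descent (DP-SGD) rest on a composition theorem of Thudi, Jia, Meehan, Shumailov and Papernot. It bounds the Rényi divergence between two training runs by exponential moments of the random per-step divergences. The original proof removes one step at a time with Hölder's inequality, changing the Rényi order at each removal. We prove the full theorem with a single, pointwise use of the arithmetic–geometric mean inequality. The same argument produces Markov chains that attain the bound.

## 1 Introduction

Differential privacy limits how well an observer can tell whether a given datapoint was used. For DP-SGD [1], the usual analysis bounds the leakage of each update at the worst possible model and adds up the results [5]. This can be very pessimistic for a particular datapoint, because the models at which it leaks most may rarely be visited.

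Thudi et al. [11] showed that the worst case over models can be replaced by an expectation. Their main theorem [11, Theorem 3.3] is the composition result that makes this possible. It has since been applied to machine unlearning [8]. The only earlier proof we know is theirs, a recursion that changes both the length of the run and the order of the divergence.

We replace the recursion by a regrouping of factors, which for three steps reads

$$
Z_1^{w_1}\,Z_2^{w_1+w_2}\,Z_3^{w_1+w_2+w_3}=(Z_1Z_2Z_3)^{w_1}\,(Z_2Z_3)^{w_2}\,Z_3^{w_3}.
$$

After normalization, this exhibits the quantity to be bounded as a geometric mean of random variables of mean one. Its expectation is therefore at most one, which is the theorem. We obtain:

1. A proof of the composition theorem from the definitions and the weighted arithmetic–geometric mean (AM–GM) inequality (Section 3.1).
2. Chains attaining equality, which show that the theorem's orders and moment exponents cannot be lowered in general (Section 3.2).

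## 2 Background

We first fix notation (Section 2.1) and then state the theorem to be proved (Section 2.2).

### 2.1 DP-SGD Analysis

The Rényi divergence of order $\beta>1$ between densities $P,Q$ is

$$
D_\beta(P\|Q)=\frac1{\beta-1}\ln\int P^\beta Q^{1-\beta}=\frac1{\beta-1}\ln\mathbb E_{P}\big[(P/Q)^{\beta-1}\big].
$$

By Jensen's inequality it lies in $[0,\infty]$ and is nondecreasing in $\beta$.

**Definition 2.1** (Per-instance Rényi DP [4, 11]). An algorithm has a per-instance $(\alpha,\epsilon)$ guarantee for datasets $S$ and $S\cup\{x^*\}$ if the order-$\alpha$ divergence between its two output laws is at most $\epsilon$ in both directions.

On a fixed dataset, the iterates $x_1,\dots,x_n$ of DP-SGD form a Markov chain. We therefore consider two arbitrary chains, with initial densities $X_1,Y_1$ and transition densities $X_t(x_{t-1},x_t)$, $Y_t(x_{t-1},x_t)$. Their path densities are $X=\prod_tX_t$ and $Y=\prod_tY_t$.

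From now on, $\mathbb E$ without a subscript averages over a path drawn from $X$. The per-step divergence $D_\beta(X_t\|Y_t)$ is a function of $x_{t-1}$, and hence a random variable. For $t=1$ it is a constant.

### 2.2 The Composition Theorem

**Theorem 2.2** (Thudi et al. [11, Theorem 3.3]). *Let $\alpha,p\in(1,\infty)$. Let $g(\beta)=\frac{p}{p-1}\beta-\frac1{p-1}$, and write $g^i$ for its $i$-th iterate, with $g^0(\alpha)=\alpha$. Then*

$$
\begin{aligned}
D_\alpha(X\|Y)\le{}&\frac1{\alpha-1}\sum_{i=0}^{n-2}\frac{(p-1)^i}{p^{i+1}}\ln\mathbb E\,e^{\,p\,(g^i(\alpha)-1)\,D_{g^i(\alpha)}(X_{n-i}\|Y_{n-i})}\\
&+\frac1{\alpha-1}\Big(\frac{p-1}{p}\Big)^{n-1}\big(g^{n-1}(\alpha)-1\big)\,D_{g^{n-1}(\alpha)}(X_1\|Y_1).
\end{aligned}\tag{1}
$$

This $g$ is the map used in the proof in [11]. The statement printed there subtracts $1/p$ in place of $1/(p-1)$, which gives larger orders. Since $(\beta-1)D_\beta$ is nondecreasing in $\beta$, inequality (1) implies the printed version as well.

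## 3 A Direct Analysis of Composition

### 3.1 Rényi Composition from One Average

The coefficients in (1) matter only through the fact that they define weights summing to one. We therefore prove the bound for arbitrary weights, which also takes less notation.

**Theorem 3.1.** *Let $\lambda=\alpha-1>0$, and let $w_1,\dots,w_n>0$ sum to one. Put $W_t=w_1+\dots+w_t$, $\alpha_t=1+\lambda/W_t$ and $d_t=D_{\alpha_t}(X_t\|Y_t)$. Then*

$$
D_\alpha(X\|Y)\le\sum_{t=1}^n\epsilon_t,\qquad\text{where}\quad\epsilon_t=\frac{w_t}{\lambda}\ln\mathbb E\,e^{\lambda d_t/w_t}.
$$

A step's own weight $w_t$ sets its moment exponent $\lambda/w_t$, while the accumulated weight $W_t$ sets its order $\alpha_t$.

*Proof.* Each $\epsilon_t$ is nonnegative, so we may assume that all are finite. Then $d_t$ and $L_t=\ln(X_t/Y_t)$ are almost surely finite. Set

$$
G_t=e^{\lambda(d_t-\epsilon_t)/w_t},\qquad Z_t=e^{\lambda(L_t-d_t)/W_t}.
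$$

The definitions of $\epsilon_t$ and $d_t$ say exactly that $\mathbb E\,G_t=1$ and $\mathbb E[Z_t\mid x_{<t}]=1$. Since $G_t$ depends only on $x_{<t}$, and $Z_t$ only on $x_{\le t}$, integrating out $x_n,\dots,x_t$ gives $\mathbb E[G_tZ_t\cdots Z_n]=1$. Now

$$
e^{\lambda\sum_t(L_t-\epsilon_t)}
=\prod_{t=1}^nG_t^{w_t}Z_t^{W_t}
=\prod_{t=1}^n(G_tZ_t\cdots Z_n)^{w_t}
\le\sum_{t=1}^nw_t\,G_tZ_t\cdots Z_n.\tag{2}
$$

The second equality holds because $Z_s$ occurs in the brackets with $t\le s$, whose weights add up to $W_s$. The inequality is AM–GM.

The right side of (2) has expectation $1$. As $\sum_tL_t=\ln(X/Y)$, the left side has expectation $e^{\lambda(D_\alpha(X\|Y)-\sum_t\epsilon_t)}$. ∎

*Proof of Theorem 2.2.* Take $W_t=\big(\frac{p-1}{p}\big)^{n-t}$ for $1\le t\le n$. Since $g(\beta)-1=\frac p{p-1}(\beta-1)$, we have $\alpha_t=g^{n-t}(\alpha)$. For $t\ge2$ we have $w_t=W_t/p$ and $\lambda/w_t=p(\alpha_t-1)$, so $\epsilon_t$ is the term $i=n-t$ of (1). Finally, $d_1$ is constant, so $\epsilon_1=d_1$. This is the last term of (1), because $W_1(\alpha_1-1)=\alpha-1$. ∎

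This completes the proof of the main theorem. Nothing below is needed for it.

**Applying to DP-SGD.** Let $X$ and $Y$ be the runs on $S$ and $S\cup\{x^*\}$ from the same fixed initial model. Each $d_t$ is at most the step's divergence of integer order $\lceil\alpha_t\rceil$. That divergence is controlled by the norm of the clipped gradient of $x^*$ at the current model, through the sampled Gaussian bound [11, Theorem 3.2], which we prove in Appendix A for completeness. Applying Theorem 3.1 to $(X,Y)$ and to $(Y,X)$ gives a guarantee in the sense of Definition 2.1.

### 3.2 Balancing Orders and Moments

Thudi et al. ask whether the trade-off in their theorem can be improved [11, Section 5.2]. Smaller orders would give smaller per-step divergences, and smaller moment exponents would make the expectations easier to estimate. The equality case of AM–GM rules out simply lowering these parameters.

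**Fact 3.2.** *For every $\alpha$, $n$ and choice of weights, some pair of finite-state chains attains equality in Theorem 3.1. For this pair the bound fails if any order $\alpha_t$ is lowered. It also fails if, for any $t\ge2$, $\epsilon_t$ is replaced by $\theta^{-1}\ln\mathbb E\,e^{\theta d_t}$ with $0<\theta<\lambda/w_t$.*

The proof makes the $n$ products averaged in (2) equal.

*Proof.* Let $x_t$ be a string of $t$ bits. Under $X_t$ a fair bit is appended. Under $Y_t$ the appended bit is $1$ with a probability in $(0,\frac12)$ that may depend on $x_{t-1}$. By choosing this probability we can give $d_t$ any positive value at each $x_{t-1}$. Choose $d_1=1$, and then successively

$$
d_{t+1}=K_t+\frac{w_{t+1}}{\lambda}\ln(G_tZ_t),
$$

with the constant $K_t$ large enough to make this positive. Since $\mathbb E[G_tZ_t]=1$, we get $\epsilon_{t+1}=K_t$ and $G_{t+1}=G_tZ_t$. All the products $G_tZ_t\cdots Z_n$ then coincide, so (2) is an equality.

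For bounded nonconstant $V$, strict Jensen shows that $\theta^{-1}\ln\mathbb E\,e^{\theta V}$ is strictly increasing in $\theta>0$. Given the past, $L_t$ is nonconstant, so lowering $\alpha_t$ strictly lowers $d_t$. For the same reason $G_tZ_t$, and hence $d_{t+1}$, is nonconstant, so lowering its exponent strictly lowers $\epsilon_{t+1}$. ∎

## 4 Discussion

We compare the two proofs (Section 4.1), credit related arguments (Section 4.2), and note what remains open (Section 4.3).

### 4.1 Comparison with the Original Proof

The proof in [11] isolates the last transition and splits off a $1/p$ power of the density of the earlier steps. It applies Hölder's inequality and recognizes one factor as a Rényi integral for a shorter run at a higher order. It repeats this $n-1$ times and collects the nested exponents.

Both proofs ultimately rest on convexity, and the saving is in their structure. Ours never considers the divergence of a partial run, so it has no recursion on orders and no nested exponents. The $n-1$ integral inequalities become one inequality between real numbers, and the remaining steps are identities.

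Arbitrary fixed weights could also be reached by varying $p$ in the original recursion. The pointwise argument goes further, since it allows random weights, whereas Hölder's inequality needs constant exponents. Suppose that each $w_t>0$ is a function of $x_{<t}$, that the weights sum to one on every path, and that the $d_t$ are finite. Then (2) holds unchanged for any real constants $\epsilon_t$, and each $Z_t$ still has conditional mean one. Hence

$$
D_\alpha(X\|Y)\le\sum_t\epsilon_t+\frac1\lambda\ln\sum_t\mathbb E\big[w_t\,e^{\lambda(d_t-\epsilon_t)/w_t}\big].
$$

### 4.2 Earlier Composition and Martingale Arguments

Normalizing each step to have conditional mean one is a standard device. Feldman and Zrnic [4, Theorem 3.1] use it at a single order to prove composition when the sum of the per-step divergences is bounded almost surely. Their proof is the closest in method to ours. Pairing such a normalization with Cauchy–Schwarz is familiar from exponential decoupling, as in de la Peña [2].

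Sums of martingales started at successive times, like the right side of (2), are the Shiryaev–Roberts statistics of change detection [7, 10]; see also [9]. What we add is the regrouping in (2), which lets one such sum control all the different orders together.

Two earlier bounds have a similar shape. Triastcyn and Faltings [12, Theorem 1] compose exponential moments of per-step divergences, averaging over the differing datapoint. Esposito and Mondelli [3, Theorem 1] compare a Markov chain with the product of its marginals, using a pair of Hölder exponents at each step.

### 4.3 Limitations

Fact 3.2 concerns arbitrary Markov chains and bounds of the stated form. It leaves room for better bounds that use the Gaussian structure of DP-SGD or the joint law of the $d_t$. We also do not address the cost of estimating the expectations from training runs.

## 5 Conclusion

The per-instance composition theorem for DP-SGD says that a certain geometric mean of mean-one random variables has expectation at most one. Writing that geometric mean down proves the theorem in one inequality and shows how equality is attained.

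## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *ACM CCS*, 2016.

[2] V. H. de la Peña. A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement. *Ann. Inst. H. Poincaré Probab. Statist.* 30(2):197–211, 1994.

[3] A. R. Esposito and M. Mondelli. Concentration without independence via information measures. arXiv:2303.07245.

[4] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021. arXiv:2008.11193.

[5] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017. arXiv:1702.07476.

[6] I. Mironov, K. Talwar and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[7] S. W. Roberts. A comparison of some control chart procedures. *Technometrics* 8, 1966.

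[8] N. M. Sepahvand, A. Thudi, B. Isik, A. Bhattacharyya, N. Papernot, E. Triantafillou, D. M. Roy and G. K. Dziugaite. Leveraging per-instance privacy for machine unlearning. *ICML*, 2025. arXiv:2505.18786.

[9] J. Shin, A. Ramdas and A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532.

[10] A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8, 1963.

[11] A. Thudi, H. Jia, C. Meehan, I. Shumailov and N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024. arXiv:2307.00310.

[12] A. Triastcyn and B. Faltings. Bayesian differential privacy for machine learning. *ICML*, 2020. arXiv:1901.09697.

## A Proof of the Per-Step Bound

This appendix is used only in the application to DP-SGD. The sampled Gaussian mechanism outputs $U(B)+N(0,\sigma^2I)$ for an update rule $U$ and a random mini-batch $B$. Each point enters $B$ independently, with a probability depending only on that point. Let $s$ be this probability for $x^*$, and let

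$$
\Delta=\max_{B\subseteq S}\|U(B\cup\{x^*\})-U(B)\|_2 .
$$

When $U$ sums clipped gradients, $\Delta$ is the norm of the clipped gradient of $x^*$.

**Theorem A.1** ([11, Theorem 3.2], after [6]). *For every integer $m\ge2$, both order-$m$ divergences between the outputs on $S$ and $S\cup\{x^*\}$ are at most*

$$
\frac1{m-1}\ln\sum_{k=0}^m\binom mk(1-s)^{m-k}s^k\,e^{\Delta^2(k^2-k)/(2\sigma^2)}.
$$

We follow the reflection argument of Mironov, Talwar and Zhang [6], with a finite geometric sum in place of their derivative computation.

*Proof.* The function $(a,b)\mapsto a^mb^{1-m}$ is jointly convex, so it suffices to fix the batch $B\subseteq S$ of other points. Let $Q$ and $P$ be the Gaussian densities centred at $U(B)$ and $U(B\cup\{x^*\})$, and let $\delta\le\Delta$ be the distance between the centres. Put $r=P/Q$ and $y=1-s+sr$. The two Rényi integrals are $\mathbb E_Q\,y^m$ and $\mathbb E_Q\,y^{1-m}$.

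The first is at most the stated sum, by the binomial theorem and the Gaussian moment $\mathbb E_Q\,r^k=e^{\delta^2(k^2-k)/(2\sigma^2)}$.

For the second, note that

$$
Q\,(y^m-y^{1-m})=s\,(P-Q)\sum_{|k|<m}y^k .
$$

All terms are integrable, since $y$ lies between $1$ and the lognormal variable $r$. Reflection through the midpoint of the centres swaps $P$ and $Q$ and sends $y$ to $z=1-s+s/r$. Averaging the integral with its reflection gives

$$
\mathbb E_Q[y^m-y^{1-m}]=\frac s2\sum_{k=1}^{m-1}\int(P-Q)(y^k-z^k)\big(1-(yz)^{-k}\big).
$$

Each integrand is nonnegative, because $(P-Q)(y-z)\ge0$ and $yz=1+s(1-s)(r+1/r-2)\ge1$. So the second Rényi integral is at most the first. ∎
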